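\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Ap}{Assumption}
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\DB}{\mathcal{DB}}
\newcommand{\dsim}{\overset{d}{\sim}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sign}{\operatorname{sign}}

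\title{The Limit Law of the Bandit Test for a High-dimensional Mean:
A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen, Liu and Yao test $H_0:\|\bmu\|_2>d_0$ against $H_1:\|\bmu\|_2\le d_0$ with a two-armed bandit statistic. Their main theorem describes its asymptotic law through a two-dimensional stochastic differential equation (SDE) with parameters $\kappa_T$ and $\beta_T<1/2$. We show that this theorem is false as stated, and we give a short proof of the corrected theorem. In absolute value, the statistic is asymptotically the maximum of a Brownian motion with an independent $\mathcal N(\kappa_T,\beta_T)$ drift. This holds under the original assumptions on the data, with no restriction on $\beta_T$, and the distribution function is explicit. The proof combines one deterministic inequality with the classical invariance principle. A separate argument shows that the SDE approximation is valid if and only if $\beta_T/(1+|\kappa_T|)\to0$.
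\end{abstract}
\noindent{\bf Keywords:} High-dimensional equivalence test; Two-armed bandit process; Reflected random walk; Lindley recursion.

\section{Introduction}
\subsection{The testing problem}
Let $\bx_1,\dots,\bx_T\in\RR^n$ be independent observations with mean $\bmu$ and covariance matrix $\bS$, where $n$ may be comparable to $T$. An equivalence test seeks evidence that $\bmu$ is close to a reference vector, which we take to be zero. For a fixed tolerance $d_0>0$, the hypotheses are
\begin{equation}\label{eq:test}
H_0:\|\bmu\|_2>d_0\quad\text{versus}\quad H_1:\|\bmu\|_2\le d_0 .
\end{equation}
For scalar data, Chen, Yan and Zhang \cite{CYZ} treated problems of this kind with a two-armed bandit (TAB) process, in which the running total decides the sign of the next term. The limit is the bandit distribution of Chen, Feng and Zhang \cite{CFZ}. Chen, Liu and Yao \cite{CLY} carried the construction to \eqref{eq:test} by projecting one part of the sample onto the mean of the other part.

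\subsection{The dependent bandit approximation}
For $\kappa\in\RR$ and $0\le\beta<1/2$, the \emph{dependent bandit distribution} $\DB(\kappa,\beta)$ of \cite{CLY} is the law of $Y_1$, where
\begin{equation}\label{eq:sde}
\left\{\begin{array}{l}
dY_s=\kappa\sign(Y_s)\,ds+(1-2\beta\sign(Y_s)V_s)^{1/2}\,dB_s,\\
dV_s=-\sign(Y_s)\,ds,
\end{array}\right.\qquad Y_0=V_0=0 .
\end{equation}
Their main result, \cite[Theorem 2.1]{CLY}, asserts that the absolute value of their statistic is asymptotically distributed as $|Y_1|$, for the parameters $\kappa_T,\beta_T$ in \eqref{eq:par} below. The argument smooths the coefficients of \eqref{eq:sde}, bounds derivatives of the smoothed flow, and then performs a Lindeberg replacement with a cumulant expansion. We know of no other proof.

The assertion is false in general, so it cannot be proved in its stated form. It already fails for Gaussian data with identity covariance and $\|\bmu\|_2=d_0$, the boundary on which the test is calibrated; see Remark \ref{rem:counter}.

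\subsection{A reflection approach to \texorpdfstring{\eqref{eq:test}}{(1)}}
The test uses only the absolute value of the statistic, and taking absolute values removes the adaptive signs. What remains is, up to the size of one step, a maximum of partial sums. This leads to the variable
\begin{equation}\label{eq:R}
R(\kappa,\beta):=\max_{0\le s\le1}\big\{(\kappa+\sqrt\beta Z)s+B_s\big\},
\end{equation}
where $Z$ is standard normal and independent of the standard Brownian motion $B$. Our results are the following.
\begin{enumerate}[(i)]
\item \emph{The corrected limit theorem.} The absolute value of the statistic is asymptotically distributed as $R(\kappa_T,\beta_T)$ (Theorem \ref{thm:main}). One argument covers bounded and unbounded $\kappa_T$. It uses no stochastic calculus and does not need $\beta_T<1/2$.
\item \emph{The range of the original statement.} The approximation by $\DB(\kappa_T,\beta_T)$ holds exactly when $\beta_T/(1+|\kappa_T|)\to0$ (Theorem \ref{thm:range}).
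\item \emph{Explicit size and power.} Critical values and power are given by a closed formula (Proposition \ref{pro:tail}), so no SDE has to be simulated.
\end{enumerate}

The ingredients have a history. The recursion for the absolute value appears in \cite[\S B.2]{CLY}, where it serves for the case $|\kappa_T|\to\infty$. It is the classical reflected random walk. Peign\'e and Woess \cite{PW} compare this walk with the queueing recursion of Lindley \cite{Lin} in their study of recurrence, and Ngo and Peign\'e \cite{NP} prove an invariance principle for it with centered i.i.d.\ integer steps. Passing from Lindley's recursion to a Brownian maximum is the standard heavy-traffic method \cite{Whitt}. That $|\DB(\kappa,0)|$ has the law of $R(\kappa,0)$ is a theorem of Graversen and Shiryaev \cite{GS}. Conditioning on one part of a split sample is the device behind the cross U-statistics of Kim and Ramdas \cite{KR}, and Brownian motion with a Gaussian drift is familiar in survival analysis \cite{AG}. What we add is their application to this statistic, and the proof that \eqref{eq:sde} and \eqref{eq:R} give different laws.

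The statistic and the results are presented in \S\ref{sec:one}. Appendices \ref{app:aux} and \ref{app:main} contain the whole proof of the corrected theorem. Appendix \ref{app:range} is needed only for the comparison with \eqref{eq:sde}. We use the following notation.
\begin{enumerate}
\item $\|\cdot\|_2$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and a prime the transpose. $\Phi$ is the standard normal distribution function. Constants $C$ do not depend on $T$.
\item $C_0$ is the space of continuous $f:[0,1]\to\RR$ with $f(0)=0$, under the norm $\|f\|_\infty$. The arrow $\Rightarrow$ denotes convergence in law.
\item $U_T\dsim \tilde U_T$ means that $\PP(|U_T|\le x)-\PP(|\tilde U_T|\le x)\to0$ for every $x>0$. For $x=0$, see Remark \ref{rem:zero}.
\end{enumerate}

\section{One-sample case}\label{sec:one}
\subsection{Test statistic for \texorpdfstring{\eqref{eq:test}}{(1)}}
The assumptions and the statistic are those of \cite{CLY}. Split the sample size as $T=T_1+N$; our $N$ is their $T_2$.
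\begin{Ap}\label{ap:dim}
As $T\to\infty$, $n/T\to c_0\in[0,\infty)$ and $T_1/T\to c_1\in(0,1)$.
\end{Ap}
\begin{Ap}\label{ap:noise}
The data have the form $\bx_t=\bmu+\bG\by_t$ with $\bG\bG'=\bS$, and $\|\bmu\|_2$, $\|\bS\|$, $\|\bS^{-1}\|$ are bounded in $T$. The entries $y_{j,t}$ of the vectors $\by_t\in\RR^m$ are independent, have mean $0$ and variance $1$, and satisfy $|\E y_{j,t}^4-3|\le\gamma$ for a constant $\gamma$.
\end{Ap}
Put $\bar\bx=T_1^{-1}\sum_{s\le T_1}\bx_s$ and $X_t=\bar\bx'\bx_{T_1+t}-d_0^2$ for $1\le t\le N$. Starting from $\cM_0=0$, define
\begin{equation}\label{eq:stat}
\cM_t=\cM_{t-1}+\frac{\theta_tX_t}{(\sum_{r=1}^NX_r^2)^{1/2}},\qquad
\theta_t=\begin{cases}1,&\cM_{t-1}\le0,\\-1,&\cM_{t-1}>0.\end{cases}
\end{equation}
The test statistic is $\cM_N$. In \cite{CLY}, $\sum_rX_r^2$ is written as $N(\hat\tau^2+\hat\sigma^2)$, with $\hat\tau$ and $\hat\sigma^2$ the empirical mean and variance of the $X_r$. If this sum vanishes, we set $\cM_N=0$.

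\subsection{Rationale of the proof}
Since $\theta_t\cM_{t-1}=-|\cM_{t-1}|$, multiplying \eqref{eq:stat} by $-\theta_t$ gives
\begin{equation}\label{eq:fold}
|\cM_t|=\Big|\,|\cM_{t-1}|-X_t\big/\big(\textstyle\sum_rX_r^2\big)^{1/2}\Big| .
\end{equation}
If the outer absolute value is replaced by the positive part, this becomes Lindley's recursion, whose solution is a maximum of partial sums. The errors made by the replacement do not accumulate (Lemma \ref{lem:fold}).

The $X_t$ depend on one another only through $\bar\bx$. Given $\bar\bx$, they are independent with common mean $\bar\bx'\bmu-d_0^2$. This mean has a Gaussian fluctuation of order $T^{-1/2}$ which is shared by all $N$ steps. The dependence therefore produces a random drift, namely the term $\sqrt\beta Z$ in \eqref{eq:R}.

\subsection{Asymptotic distribution of the statistic \texorpdfstring{\eqref{eq:stat}}{(4)}}
Let $\tau=\|\bmu\|_2^2-d_0^2$, $\sigma^2=\bmu'\bS\bmu+\tr(\bS^2)/T_1$, $\rho=(\tau^2+\sigma^2)^{1/2}$, and
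\begin{equation}\label{eq:par}
\kappa_T=-\frac{\tau\sqrt N}{\rho},\qquad \beta_T=\frac{N\bmu'\bS\bmu}{T_1\rho^2}.
\end{equation}

\begin{thm}\label{thm:main}
Under Assumptions \ref{ap:dim} and \ref{ap:noise}, $\cM_N\dsim R(\kappa_T,\beta_T)$ as $T\to\infty$.
\end{thm}

\begin{thm}\label{thm:range}
Suppose in addition that $\beta_T<1/2$, and define $\DB(\kappa_T,\beta_T)$ by any weak solution of \eqref{eq:sde}. Then
\[
\cM_N\dsim\DB(\kappa_T,\beta_T)\quad\text{if and only if}\quad\frac{\beta_T}{1+|\kappa_T|}\to0 .
\]
\end{thm}
The proofs are in Appendices \ref{app:main} and \ref{app:range}.

\begin{remark}\label{rem:counter}
Take $\bx_t\sim\mathcal N(\bmu,\boldsymbol I_n)$ with $\|\bmu\|_2=d_0=1$ and $n=T_1=2N$. Then $\kappa_T=0$ and $\beta_T=1/4$. All hypotheses of \cite[Theorem 2.1]{CLY} hold, and Theorem \ref{thm:range} shows that its conclusion fails. Concretely, Lemmas \ref{lem:mgfR} and \ref{lem:mgfY} give, as $\lambda\to\infty$,
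\[
e^{-5\lambda^2/8}\,\E e^{\lambda R(0,1/4)}\to\frac53,\qquad
e^{-5\lambda^2/8}\,\E e^{\lambda|\DB(0,1/4)|}\to4(\sqrt2-1).
\]
The two constants differ by less than one percent, and we do not claim that the error is large in practice.
\end{remark}

\begin{remark}
The gap in \cite{CLY} is in \S B.1.1. A cumulant expansion in the first-sample coordinates $y_{j,s}$ is applied there to an expression containing the signs $\theta_r$, and the derivatives are computed with these signs held fixed. The signs are discontinuous functions of $y_{j,s}$, whereas the expansion requires a differentiable function. Their jumps are not accounted for.
\end{remark}

\begin{remark}\label{rem:zero}
The definition of $\dsim$ in \cite{CLY} also admits $x=0$. Our proofs cover $x=0$ whenever $\kappa_T$ is bounded below. If $\kappa_T\to-\infty$, all the laws above converge to the point mass at $0$, and we make no claim at this discontinuity point. The argument in \cite[\S B.2]{CLY} likewise addresses only convergence in probability in that case.
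\end{remark}

\subsection{Size and power}
\begin{pro}\label{pro:tail}
For $\kappa\in\RR$, $\beta\ge0$ and $x\ge0$,
\begin{equation}\label{eq:tail}
\PP(R(\kappa,\beta)>x)=\Phi\Big(\frac{\kappa-x}{\sqrt{1+\beta}}\Big)
+e^{2\kappa x+2\beta x^2}\,\Phi\Big(-\frac{\kappa+(1+2\beta)x}{\sqrt{1+\beta}}\Big).
\end{equation}
This probability is nondecreasing in $\kappa$, and $R(\kappa,\beta)$ has no atoms.
\end{pro}
The proof is in Appendix \ref{app:aux}. For $\alpha\in(0,1)$, define $z_\alpha(\beta)>0$ by $\PP(R(0,\beta)>z_\alpha(\beta))=\alpha$. Since $R(0,\beta)$ charges every open interval in $(0,\infty)$, this value is unique and continuous in $\beta$. Reject $H_0$ when $|\cM_N|>z_\alpha(\hat\beta)$, where $\hat\beta\ge0$ is any estimator with $\hat\beta-\beta_T=o_\PP(1)$. By Slutsky's lemma, applied to the subsequential limits \eqref{eq:sub} below, the rejection probability is
\[
\pi(\kappa_T,\beta_T)+o(1),\qquad \pi(\kappa,\beta):=\PP\big(R(\kappa,\beta)>z_\alpha(\beta)\big).
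\]
{\bf Size.} Under $H_0$ we have $\kappa_T<0$, so $\pi(\kappa_T,\beta_T)\le\pi(0,\beta_T)=\alpha$.

\medskip\noindent
{\bf Power.} Under $H_1$ we have $\kappa_T\ge0$, so $\pi(\kappa_T,\beta_T)\ge\alpha$. Its value is given by \eqref{eq:tail}. It tends to $\alpha$ if $\kappa_T\to0$ and to $1$ if $\kappa_T\to\infty$.

\appendix
\section{Auxiliary lemmas}\label{app:aux}
We use the Donsker--Prokhorov theorem \cite{Pro} in the following form.

\medskip\noindent
{\bf Invariance principle.} \emph{For each $N$, let $\eta_{N,1},\dots,\eta_{N,N}$ be independent and centered, with common variance $v_N\to w\in[0,\infty)$ and $\sup_{N,t}\E\eta_{N,t}^4<\infty$. Then the polygonal line through the points $(k/N,\,N^{-1/2}\sum_{t\le k}\eta_{N,t})$, $0\le k\le N$, converges in law in $C_0$ to $\sqrt wB$.}

\medskip\noindent
The degenerate case $w=0$ follows from Kolmogorov's maximal inequality.

\begin{lem}\label{lem:fold}
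Given real numbers $\xi_1,\dots,\xi_N$, let $G_0=0$ and $G_t=|G_{t-1}+\xi_t|$, and let $L_t=\max_{0\le k\le t}\sum_{r=t-k+1}^t\xi_r$. Then
\[
0\le G_N-L_N\le\delta:=\max_{t\le N}|\xi_t| .
\]
\end{lem}
\begin{proof}
We have $L_0=0$ and $L_t=(L_{t-1}+\xi_t)^+$. Assume inductively that $0\le G_{t-1}-L_{t-1}\le\delta$. If $G_{t-1}+\xi_t\ge0$, then $G_t$ and $L_t$ are the images of $G_{t-1}$ and $L_{t-1}$ under the nondecreasing $1$-Lipschitz map $u\mapsto(u+\xi_t)^+$. Otherwise $L_t=0$ and $0\le G_t\le-\xi_t\le\delta$. In both cases $0\le G_t-L_t\le\delta$.
\end{proof}

\begin{lem}\label{lem:psi}
For $b\in\RR$ and $f\in C_0$, put $\Psi(b,f)=\max_{0\le s\le1}\{bs+f(s)\}$. With $\Psi(-\infty,f)=0$ and $\Psi(\infty,f)=\infty$, the map $\Psi:[-\infty,\infty]\times C_0\to[0,\infty]$ is continuous.
\end{lem}
\begin{proof}
On $\RR\times C_0$ it is $1$-Lipschitz in each argument, so it suffices to let $b\to\pm\infty$ with $f$ fixed. We have $\Psi(b,f)\ge b+f(1)$. For $0<\varepsilon<1$ and $b\le-\|f\|_\infty/\varepsilon$, we have $0\le\Psi(b,f)\le\max_{s\le\varepsilon}f(s)$, and the last quantity tends to $0$ with $\varepsilon$.
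\end{proof}

Thus $R(\kappa,\beta)=\Psi(\kappa+\sqrt\beta Z,B)$ is defined, and pathwise continuous, for $(\kappa,\beta)\in[-\infty,\infty]\times[0,\infty)$.

\begin{proof}[Proof of Proposition \ref{pro:tail}]
The classical law of the maximum of a Brownian motion with drift \cite[\S3.5.C]{KS} is
\[
\PP(\Psi(b,B)>x)=\Phi(b-x)+e^{2bx}\Phi(-b-x).
\]
Put $b=\kappa+\sqrt\beta Z$ and take expectations. The identities $\E[e^{cZ}h(Z)]=e^{c^2/2}\E h(Z+c)$ and $\E\Phi(a+cZ)=\Phi(a/\sqrt{1+c^2})$ give \eqref{eq:tail}. Its right side is continuous in $x$ and equals $1$ at $x=0$, so there are no atoms. Monotonicity in $\kappa$ holds pathwise in \eqref{eq:R}.
\end{proof}

\section{Proof of Theorem \texorpdfstring{\ref{thm:main}}{2.1}}\label{app:main}
We have $\beta_T\le N/T_1\le C$ and $\sigma^2/\rho^2=1-\kappa_T^2/N\in[0,1]$. Hence every subsequence has a further subsequence along which
\begin{equation}\label{eq:lim}
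\kappa_T\to\kappa_*\in[-\infty,\infty],\qquad\beta_T\to\beta_*<\infty,\qquad\sigma^2/\rho^2\to w,
\end{equation}
and $w=1$ if $\kappa_*$ is finite. It is enough to prove that, along such a subsequence,
\begin{equation}\label{eq:sub}
|\cM_N|\Rightarrow R(\kappa_*,\beta_*)\quad\text{in }[0,\infty].
\end{equation}
Indeed, $R(\kappa_T,\beta_T)$ has the same limit. This limit has no atom in $(0,\infty)$, and none at $0$ unless $\kappa_*=-\infty$.

\medskip\noindent
{\bf Step 1: conditioning on $\bar\bx$.} Write
\[
\xi_t:=-\frac{X_t}{\rho\sqrt N}=\frac{\kappa_T+\zeta}{N}+\frac{\eta_t}{\sqrt N},\qquad
\zeta:=-\frac{\sqrt N}{\rho}\bmu'(\bar\bx-\bmu),\qquad
\eta_t:=-\frac{\bar\bx'(\bx_{T_1+t}-\bmu)}{\rho}.
\]
For a deterministic vector $\ba$, expanding the fourth power gives $\E\{\ba'(\bx_t-\bmu)\}^4\le(3+\gamma)(\ba'\bS\ba)^2$. This has two consequences. First, $\zeta$ is a sum of $T_1$ independent centered terms, each with variance $\beta_T/T_1$ and fourth moment at most $C/T_1^2$. So $\zeta\Rightarrow\sqrt{\beta_*}Z$ by Lyapunov's theorem. Second, given $\bar\bx$, the $\eta_t$ are independent and centered, with variance $v:=\bar\bx'\bS\bar\bx/\rho^2$ and fourth moments at most $Cv^2$.

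To find the limit of $v$, put $\bar\by=T_1^{-1}\sum_{s\le T_1}\by_s$ and $\bK=\bG'\bS\bG$. Then
\[
\bar\bx'\bS\bar\bx=\bmu'\bS\bmu+2\bmu'\bS\bG\bar\by+\bar\by'\bK\bar\by
\]
has mean $\sigma^2$. The linear term has variance $4\bmu'\bS^3\bmu/T_1\le C/T$. The quadratic term has variance
\[
\frac{1}{T_1^2}\Big\{2\tr(\bK^2)+\sum_jK_{jj}^2\big(T_1^2\,\E\bar y_j^4-3\big)\Big\}
\le\frac{(2+\gamma)\tr(\bS^4)}{T_1^2}\le\frac CT .
\]
Also $\rho^2\ge(\|\bmu\|_2^2-d_0^2)^2+\|\bmu\|_2^2/\|\bS^{-1}\|$ is bounded away from $0$, because $d_0>0$ is fixed. Therefore $v=\sigma^2/\rho^2+o_\PP(1)=w+o_\PP(1)$.

\medskip\noindent
{\bf Step 2: reduction to a maximum.} Since $\kappa_T^2/N=\tau^2/\rho^2\le1$ and $\zeta=O_\PP(1)$,
\[
q:=\sum_t\E[\xi_t^2\mid\bar\bx]=\frac{(\kappa_T+\zeta)^2}{N}+v=1+o_\PP(1),\qquad
\sum_t\E[\xi_t^4\mid\bar\bx]\le\frac{Cq^2}{N}=o_\PP(1).
\]
The conditional Chebyshev and Markov inequalities give $\sum_t\xi_t^2=1+o_\PP(1)$ and $\max_t|\xi_t|=o_\PP(1)$.

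By \eqref{eq:fold}, $G_t:=|\cM_t|(\sum_r\xi_r^2)^{1/2}$ satisfies $G_t=|G_{t-1}+\xi_t|$. Let $S\in C_0$ be the polygonal line of the reversed sums, $S(k/N)=N^{-1/2}\sum_{t>N-k}\eta_t$. A polygonal line attains its maximum at a vertex, so $L_N=\Psi(\kappa_T+\zeta,S)$ in Lemma \ref{lem:fold}. That lemma yields
\begin{equation}\label{eq:red}
|\cM_N|=(1+o_\PP(1))\,\Psi(\kappa_T+\zeta,S)+o_\PP(1).
\end{equation}

\medskip\noindent
{\bf Step 3: passage to the limit.} Place the samples for all $T$ on one probability space, and thin the subsequence so that $v\to w$ almost surely. The invariance principle, applied to the conditional laws, gives $\E[F(S)\mid\bar\bx]\to\E F(\sqrt wB)$ almost surely for each bounded continuous $F$. Since $\zeta$ is a function of $\bar\bx$, for bounded continuous $h$ we get
\[
\E[h(\zeta)F(S)]\to\E h(\sqrt{\beta_*}Z)\;\E F(\sqrt wB).
\]
Thus $(\zeta,S)\Rightarrow(\sqrt{\beta_*}Z,\sqrt wB)$ with $Z$ and $B$ independent. By \eqref{eq:red} and Lemma \ref{lem:psi},
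\[
|\cM_N|\Rightarrow\Psi(\kappa_*+\sqrt{\beta_*}Z,\sqrt wB).
\]
If $\kappa_*$ is finite, then $w=1$. Otherwise the right side does not depend on $w$. This proves \eqref{eq:sub} and the theorem.\qed

\section{Proof of Theorem \texorpdfstring{\ref{thm:range}}{2.2}}\label{app:range}
By \eqref{eq:sub} and the subsequence argument, it suffices to prove the following statement about the SDE alone. If $\beta_j\in[0,1/2)$ and $(\kappa_j,\beta_j)\to(\kappa_*,\beta_*)\in[-\infty,\infty]\times[0,1/2]$, then
\begin{equation}\label{eq:iff}
|\DB(\kappa_j,\beta_j)|\Rightarrow R(\kappa_*,\beta_*)\quad\text{if and only if}\quad\beta_*=0\ \text{ or }\ |\kappa_*|=\infty .
\end{equation}

\subsection{Properties of the SDE}
Take $\sign(0)=-1$. We use three textbook results \cite[Chapters V, VI, VIII]{RY}. In the first two, $U$ is a continuous martingale on $[0,1]$ with $U_0=0$ and bounded bracket $\langle U\rangle$.
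\begin{itemize}
\item \emph{Dambis--Dubins--Schwarz.} On an extension of the probability space, $U_s=W_{\langle U\rangle_s}$ for a standard Brownian motion $(W_u)_{u\ge0}$.
\item \emph{Girsanov.} The density $\exp(\lambda U_1-\lambda^2\langle U\rangle_1/2)$ defines a probability measure, under which $U-\lambda\langle U\rangle$ is a continuous martingale with bracket $\langle U\rangle$.
\item \emph{Tanaka--Skorokhod.} If $Y$ is a continuous semimartingale with $Y_0=0$ and $I_s=\int_0^s\sign(Y_r)\,dY_r$, then $|Y_1|=\max_{0\le s\le1}(I_1-I_{1-s})$.
\end{itemize}
Let $(Y,V)$ be any weak solution of \eqref{eq:sde}. Then $|V_s|\le s$ and $d(V_s^2)=-2\sign(Y_s)V_s\,ds$. Hence $Y+\kappa V$ is a martingale with bracket
\begin{equation}\label{eq:clock}
A_s=s+\beta V_s^2 .
\end{equation}
This formula also appears in \cite[\S A.2]{CLY}. The derivative of $A$ lies in $[1-2\beta,2]$. By the occupation time formula, $Y$ therefore spends zero time at $0$. So the value of $\sign(0)$ is immaterial, and $(-Y,-V)$ is also a weak solution.

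\subsection{Situation 1: \texorpdfstring{$\beta_*=0$ or $|\kappa_*|=\infty$}{the laws agree}}
Here $I_s=\kappa s+U_s$, where $U$ is a martingale with bracket $A$. Thus
\[
|Y_1|=\Psi(\kappa,f),\qquad f(s):=U_1-U_{1-s}=W_{A_1}-W_{A_{1-s}} .
\]
Since $A$ is $2$-Lipschitz, the laws of $f$ for all $(\kappa,\beta)$ form a tight family in $C_0$. If $|\kappa_*|=\infty$, Lemma \ref{lem:psi} now gives the convergence in \eqref{eq:iff}. If $\beta_*=0$, then $\sup_s|A_s-s|\le\beta_j\to0$. So $f$ converges in law to the Brownian motion $(W_1-W_{1-s})_{s\le1}$, and Lemma \ref{lem:psi} again gives the convergence.

\subsection{Situation 2: \texorpdfstring{$\beta_*>0$ and $|\kappa_*|<\infty$}{the laws differ}}
We separate the two laws by their large exponential moments. Let
\[
\Lambda(\lambda;\kappa,\beta)=\exp\{\lambda\kappa+\lambda^2(1+\beta)/2\},
\]
the moment generating function of $\mathcal N(\kappa,1+\beta)$.

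\begin{lem}\label{lem:mgfR}
For fixed $\kappa\in\RR$ and $\beta\ge0$,
\[
\lim_{\lambda\to\infty}\frac{\E e^{\lambda R(\kappa,\beta)}}{\Lambda(\lambda;\kappa,\beta)}=\frac{2+2\beta}{1+2\beta}.
\]
\end{lem}
\begin{proof}
Put $a=(x-\kappa)/\sqrt{1+\beta}$ and $b=(\kappa+(1+2\beta)x)/\sqrt{1+\beta}$. The right side of \eqref{eq:tail} is $\Phi(-a)+e^{(b^2-a^2)/2}\Phi(-b)$. As $x\to\infty$, Mills' ratio shows that the second term divided by the first is asymptotic to $a/b$, which tends to $1/(1+2\beta)$. The first term is the tail of $\mathcal N(\kappa,1+\beta)$. Now apply $\E e^{\lambda X}=\lambda\int_\RR e^{\lambda x}\PP(X>x)\,dx$ to both laws. For fixed $x_0$, the range $x\le x_0$ contributes at most $e^{\lambda x_0}=o(\Lambda)$, so the ratio of the integrals has the same limit as the ratio of the tails.
\end{proof}

\begin{lem}\label{lem:mgfY}
In Situation 2, for every sequence $\lambda_j\to\infty$,
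\[
\lim_{j\to\infty}\frac{\E e^{\lambda_j|\DB(\kappa_j,\beta_j)|}}{\Lambda(\lambda_j;\kappa_j,\beta_j)}=\frac{4}{1+\sqrt{1+4\beta_*}}.
\]
\end{lem}
\begin{proof}
We suppress the index $j$. Define $\QQ$ by $d\QQ/d\PP=\exp\{\lambda(Y_1+\kappa V_1)-\lambda^2A_1/2\}$. Then
\begin{equation}\label{eq:tilt}
\E e^{\lambda Y_1}=\E_\QQ\exp\{-\lambda\kappa V_1+\lambda^2A_1/2\}.
\end{equation}
Let $J=\int_0^{\lambda^2}1\{Y_{r/\lambda^2}\le0\}\,dr$, so that $-V_1=1-2J/\lambda^2$. By \eqref{eq:clock} and \eqref{eq:tilt},
\begin{equation}\label{eq:J}
\frac{\E e^{\lambda Y_1}}{\Lambda(\lambda;\kappa,\beta)}
=\E_\QQ\exp\Big\{-\frac{2\kappa J}{\lambda}-2\beta J\Big(1-\frac J{\lambda^2}\Big)\Big\}.
\end{equation}

We first find the limit of $J$. Under $\QQ$, the process $\lambda(Y+\kappa V-\lambda A)$ is a martingale with bracket $\lambda^2A$. Let $W$ be its Dambis--Dubins--Schwarz Brownian motion. Put $u(r)=\lambda^2A_{r/\lambda^2}$ and $\epsilon(r)=-\lambda\kappa V_{r/\lambda^2}$. For $0\le r\le\lambda^2$,
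\begin{equation}\label{eq:zoom}
\lambda Y_{r/\lambda^2}=W_{u(r)}+u(r)+\epsilon(r),\qquad
r\le u(r)\le r+\frac{r^2}{\lambda^2},\qquad|\epsilon(r)|\le\frac{|\kappa|r}{\lambda}.
\end{equation}
Define
\[
J_*=\int_0^\infty1\{W_r+r\le0\}\,dr,\qquad g=\sup\{u\ge0:W_u+u/2\le0\}.
\]
Their laws under $\QQ$ do not depend on $j$. By time inversion, $1/g$ is distributed as the Brownian hitting time of $-1/2$. So $g$ is distributed as $4Z^2$.

Once $\lambda\ge2|\kappa|$, \eqref{eq:zoom} gives $\lambda Y_{r/\lambda^2}\ge W_{u(r)}+u(r)/2$. Hence the integrands of both $J$ and $J_*$ vanish for $r>g$; we extend the former by $0$ beyond $\lambda^2$. In particular $J\le g$. For fixed $r>0$, \eqref{eq:zoom} shows that $\lambda Y_{r/\lambda^2}-(W_r+r)\to0$ in $\QQ$-probability, and $W_r+r$ has a fixed law without atoms. So the probability that the two integrands differ at $r$ tends to $0$. This probability is at most $\PP(4Z^2\ge r)$, which is integrable in $r$. By dominated convergence, $\E_\QQ|J-J_*|\to0$.

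Since $0\le J\le\min(g,\lambda^2)$, the exponential in \eqref{eq:J} is at most $e^{2|\kappa|g/\lambda}$. This is bounded in $L^2(\QQ)$ for large $j$. Therefore \eqref{eq:J} converges to
\begin{equation}\label{eq:occ}
\E_\QQ e^{-2\beta_*J_*}=c:=\frac{2}{1+\sqrt{1+4\beta_*}} .
\end{equation}
Formula \eqref{eq:occ} is classical; see, for example, \cite[Theorem 1]{LRZ}. To verify it, put $p=\sqrt{1+4\beta_*}-1$, and let $h(x)=ce^{px}$ for $x\le0$ and $h(x)=1-(1-c)e^{-2x}$ for $x>0$. Then $h$ is bounded and $C^1$, and $h''/2+h'=2\beta_*1\{x\le0\}h$ away from $0$. By It\^o's formula, $h(W_u+u)\exp(-2\beta_*\int_0^u1\{W_r+r\le0\}\,dr)$ is a bounded martingale. It starts at $c$ and converges to $e^{-2\beta_*J_*}$.

The same limit $c$ holds for the solution $(-Y,-V)$. Since $0\le e^{\lambda y}+e^{-\lambda y}-e^{\lambda|y|}\le1$ and $\Lambda\to\infty$, the limit in the lemma is $2c$.
\end{proof}

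Suppose now that the convergence in \eqref{eq:iff} held. By \eqref{eq:tilt}, applied to $\pm Y$, we have $\E e^{\lambda|\DB(\kappa_j,\beta_j)|}\le2e^{\lambda|\kappa_j|+\lambda^2}$ for every $\lambda>0$. Uniform integrability would then give, for each fixed $\lambda>0$,
\[
\frac{\E e^{\lambda|\DB(\kappa_j,\beta_j)|}}{\Lambda(\lambda;\kappa_j,\beta_j)}
-\frac{\E e^{\lambda R(\kappa_*,\beta_*)}}{\Lambda(\lambda;\kappa_*,\beta_*)}\longrightarrow0 .
\]
The same would hold along a sequence $\lambda_j\to\infty$ growing slowly enough. Lemmas \ref{lem:mgfR} and \ref{lem:mgfY} would force
\[
\frac{4}{1+\sqrt{1+4\beta_*}}=\frac{2+2\beta_*}{1+2\beta_*},
\quad\text{that is,}\quad 1+3\beta_*=(1+\beta_*)\sqrt{1+4\beta_*}.
\]
But $(1+\beta_*)^2(1+4\beta_*)-(1+3\beta_*)^2=4\beta_*^3>0$. This contradiction completes the proof of \eqref{eq:iff} and of Theorem \ref{thm:range}.\qed

\end{document}
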